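\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\begin{flushleft}
{\Large\textbf{The Willson--Warnow Clustering Axioms Force Long-Range Dependence: a tight square-root bound on forests}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Willson and Warnow proposed seven axioms for clustering simple unweighted graphs and showed that, in contrast to Kleinberg's axioms, they can be satisfied together. We show that their list cannot be extended by even a weak requirement of locality. For every deterministic method that satisfies the axioms and every large $N$, there is a forest on the nodes $1,\dots,N$ in which deleting one edge changes the clustering at distance $\Omega(\sqrt N)$. Three axioms suffice: Connectivity, Richness, and either Fixed Point or Inter-edge Consistency. We assume nothing about the method's objective function, running time, or use of node labels. The bound is tight on forests: a rounded version of the Constant Potts Model satisfies all seven axioms, and in such a forest it never carries a change further than $80\sqrt N$. If the method is drawn at random from methods that satisfy the axioms with common parameters, the best distance achievable with high probability is $\Theta(\log N/\log\log N)$, on networks whose degrees are bounded by a sufficiently large constant.

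\section*{Author summary}
One expects the community of a node to be decided by the part of the network near that node. Modularity does not behave this way, and ``resolution-limit-free'' methods were introduced in response. We prove that a deterministic resolution-limit-free method does not behave this way either, provided that its clusters are well-connected and that it can return every partition. For each such method there are arbitrarily large trees in which the loss of one edge changes a constant fraction of the clusters. We determine how far such a change must travel in the worst forest, and how much randomization helps when degrees are bounded.

\section*{Introduction}
A graph clustering method receives a network and divides its nodes into disjoint clusters. The axiomatic approach to clustering asks which desirable properties such a method can have simultaneously.

For inputs given by distances, Kleinberg \cite{kleinberg} found three natural axioms that no method satisfies. Willson and Warnow \cite{ww} studied inputs that are simple unweighted graphs and reached the opposite conclusion. Four of their seven axioms adapt Kleinberg's Richness and Consistency. A fifth, Connectivity, forbids large clusters with small edge cuts. The last two, Pair-of-Cliques and Fixed Point, concern the resolution limit \cite{fb}; Fixed Point is the property called ``resolution-limit-free'' in \cite{traag}. They proved that optimization under the Constant Potts Model (CPM) satisfies all seven.

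The resolution limit is a failure of locality. Whether Modularity separates two cliques depends on edges that have nothing to do with them, and the counterexamples for Modularity in \cite{ww} exploit this dependence. It is therefore natural to ask whether the possibility result of \cite{ww} can be strengthened. Is there a method that satisfies the axioms and for which a change to one edge affects only nearby clusters?

CPM is in general not such a method, but that alone says little about other methods. The axioms allow a method to break symmetry using node labels, and labels are powerful. For example, with labels $1,\dots,N$, a maximal matching of a path can be chosen so that each decision depends only on the nodes within distance $O(\log^* N)$ \cite{cv,linial}.

We prove that nothing similar is possible under the axioms. Define the \emph{reach} of a method on a network to be the largest distance at which deleting an edge changes whether another edge lies inside a cluster. Suppose a deterministic method satisfies
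\begin{itemize}
\item Connectivity,
\item Richness or Pair-of-Cliques, and
\item Fixed Point or Inter-edge Consistency.
\end{itemize}
Then it has reach $\Omega(\sqrt N)$ on some network with nodes $1,\dots,N$, which under Richness can be taken to be a forest (Theorems \ref{thm:main} and \ref{thm:inter}). None of the three conditions can be omitted. We then construct a method that satisfies all seven axioms and has reach $O(\sqrt N)$ on every such forest (Theorem \ref{thm:rounded}). Hence the best worst-case reach on forests is $\Theta(\sqrt N)$. Finally, we give matching bounds of order $\log N/\log\log N$ for randomized methods on networks of bounded degree (Theorem \ref{thm:random}). We do not determine the best deterministic reach on arbitrary networks, which lies between order $\sqrt N$ and $N$.

\section*{Background}

\subsection*{The Willson--Warnow axioms}
A \emph{network} is a finite simple graph whose nodes are positive integers, also called \emph{labels}. We write $[N]=\{1,\dots,N\}$. A \emph{clustering method} $M$ assigns to every network $G$ a partition $M(G)$ of $V(G)$. It may depend on the labels in any way and need not be computable. The axioms of \cite{ww} are as follows.
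\begin{itemize}
\item \textbf{Richness:} Every partition of every finite node set $V$ equals $M(G)$ for some network $G$ on $V$.
\item \textbf{Standard Consistency:} Adding edges inside clusters and deleting edges between clusters leaves the clustering unchanged.
\item \textbf{Refinement Consistency:} The same, except that added edges may cause a cluster to split.
\item \textbf{Inter-edge Consistency:} Deleting edges between clusters leaves the clustering unchanged.
\item \textbf{Connectivity:} There is a non-negative, non-decreasing, unbounded function $f$ such that every returned cluster with $k\ge2$ nodes has minimum edge cut greater than $f(k)$. In particular, clusters are connected.
\item \textbf{Pair-of-Cliques:} There is $k_0\ge 2$ such that, whenever a component consists of two $k$-cliques joined by one edge and $k\ge k_0$, the two cliques are clusters.
\item \textbf{Fixed Point:} If $U$ is a union of clusters of $M(G)$, then $M(G[U])$ consists of exactly those clusters.
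\end{itemize}
Standard Consistency implies the other two consistency axioms.

\subsection*{Clustering methods}
For $0<\gamma<1$, CPM($\gamma$) \cite{traag} maximizes
\[
\sum_{c}\left[e_c-\gamma\binom{n_c}{2}\right],
\]
where cluster $c$ has $n_c$ nodes and $e_c$ edges.

An optimization problem becomes a method once ties are broken. We use the following rule. Fix a total order $\prec$ on the finite sets of labels. Given two clusterings of the same nodes, find the $\prec$-first set that is a cluster in exactly one of them, and \emph{prefer} the clustering that contains it. This lexicographic rule totally orders the clusterings of any node set.

We also refer to three toy methods. The first two are from \cite{ww}.
\begin{itemize}
\item Components-are-Clusters returns the connected components.
\item Nodes-are-Clusters returns singletons.
\item Isolated-Cliques returns every component that is a clique, and both cliques of every component that consists of two $k$-cliques ($k\ge3$) joined by an edge. All other nodes are singletons.
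\end{itemize}

\section*{An axiom of locality}
An edge is \emph{internal} if its endpoints lie in the same cluster. Its \emph{status} records whether it is internal. The distance between two edges is the least distance between an endpoint of one and an endpoint of the other, and is infinite if they lie in different components.

The \emph{reach} of $M$ on a network $H$ is the largest distance in $H$ between distinct edges $e$ and $z$ such that $z$ has different statuses in $M(H)$ and $M(H-e)$. It is $0$ if there are no such edges. We consider the following addition to the seven axioms.
\begin{itemize}
\item \textbf{Short Reach:} The largest reach of $M$ on a network with node set $[N]$ is $o(\sqrt N)$.
\end{itemize}
This is a weak requirement. It holds, for example, if the status of every edge is determined by the nodes and edges within distance $N^{0.49}$ of it.

\begin{table}[!ht]
\centering\small
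\caption{\textbf{Axioms and worst-case reach on forests with node set $[N]$.}}
\begin{tabular}{l|ccccc|c}
\hline
Method & Richness & Inter-edge & Connectivity & Pair-of-Cliques & Fixed Point & Reach\\
\hline
Components & \checkmark & \checkmark & -- & -- & \checkmark & $0$\\
Nodes & -- & \checkmark & \checkmark & -- & \checkmark & $0$\\
Isolated-Cliques & \checkmark & -- & \checkmark & \checkmark & -- & $\le3$\\
CPM($\gamma$) & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark & $\Theta(N)$\\
Rounded CPM & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark & $\Theta(\sqrt N)$\\
\hline
\end{tabular}
\begin{flushleft}
Every listed method with Inter-edge Consistency also has Standard Consistency. The axioms for Components, Nodes, and CPM are from \cite{ww,traag,vlm}. The reach of CPM is stated for fixed $\gamma$ not of the form $2/(k(k+1))$. The first three reach bounds hold on all networks.
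\end{flushleft}
\label{tab:overview}
\end{table}

\section*{Results}
The proofs of Lemmas \ref{lem:safe} and \ref{lem:lottery}, and of the simpler entries of Table \ref{tab:overview}, are in the Appendix. We first isolate the consequences of the axioms that our lower bound uses.

For $h\ge2$, let $\G_h$ be the class of networks in which every $2$-connected subgraph has at most $h$ nodes. Thus $\G_2$ is the class of forests. The class $\G_h$ is closed under taking subgraphs, and under unions of two networks that share at most one node.

\begin{lemma}\label{lem:basic}
Suppose $M$ satisfies Connectivity, Fixed Point, and Richness or Pair-of-Cliques. Put $h=2$ in the case of Richness and $h=2k_0$ in the case of Pair-of-Cliques, and let $\G=\G_h$. There is an integer $s\ge2$, depending only on $f$ and $h$, such that:
\begin{itemize}
\item[(M1)] For $G\in\G$, every cluster of $M(G)$ is connected and has at most $s$ nodes.
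\item[(M2)] For $G\in\G$ and any union $U$ of clusters of $M(G)$, the clustering $M(G[U])$ consists of those clusters.
\item[(M3)] Every set of $h$ labels contains the node set of a network in $\G$ that has at least two nodes and is returned by $M$ as a single cluster.
\end{itemize}
\end{lemma}
\begin{proof}
Every network in $\G$ has a node of degree at most $h-1$: take an isolated node, or a node of an end block that is not a cut node. So every non-singleton cluster has an edge cut of size at most $h-1$. Choosing $s\ge 2$ with $f(k)\ge h-1$ for all $k>s$ gives (M1). Property (M2) is Fixed Point. For (M3), apply Richness to the two labels, or place a pair of $k_0$-cliques on the $2k_0$ labels and use Fixed Point to restrict to one clique.
\end{proof}

By (M1) and (M2), each component of a network in $\G$ is clustered as it would be on its own.

\subsection*{Theory for arbitrary deterministic methods}

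\begin{theorem}\label{thm:main}
Suppose $M$ satisfies Connectivity, Fixed Point, and Richness or Pair-of-Cliques, and let $h$ and $s$ be as in Lemma \ref{lem:basic}. There is a constant $\alpha=\alpha(h,s)$ with the following property. For every integer $L\ge2s$ and every finite set $V$ of at least $\alpha L^2$ labels, there is a connected network $H\in\G_h$ with $V(H)\subseteq V$, at most $s(L+1)$ nodes, and maximum degree at most $2s$, that has an edge $e$ such that
\begin{itemize}
\item[(a)] deleting $e$ changes the status of an edge at distance at least $L-1$ from $e$, and
\item[(b)] at least $L/(2s)$ clusters of $M(H)$ are not clusters of $M(H-e)$.
\end{itemize}
In the case of Richness, $H$ is a tree.
\end{theorem}

The distance in (a) and the number of clusters in (b) are both linear in the size of $H$. Taking $V=[N]$ and adding the unused labels as isolated nodes gives a network on $[N]$ with reach $\Omega(\sqrt N)$. This last conclusion also holds with consistency in place of Fixed Point.

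\begin{theorem}\label{thm:inter}
Suppose $M$ satisfies Connectivity, Inter-edge Consistency, and Richness or Pair-of-Cliques. For all large $N$ there is a network on $[N]$ on which $M$ has reach $\Omega(\sqrt N)$, possibly infinite. In the case of Richness, this network is a forest.
\end{theorem}

\begin{corollary}
No clustering method satisfies the seven axioms together with Short Reach.
\end{corollary}

The plan for Theorem \ref{thm:main} is to grow a network while keeping a node $v$ whose removal changes the status of a fixed edge $z$. We attach at $v$ a small network that pulls $v$ away from its old cluster. This changes the status of $z$, and some new node, further from $z$, takes over the role of $v$. The difficulty is to ensure that a sufficiently strong attachment, with unused labels, is available at each of $L$ steps.

Until the end of the proof of Theorem \ref{thm:main}, all networks belong to $\G$ and have their labels in $V$, and we use only (M1)--(M3).

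A \emph{$v$-part} of a network is a connected induced subgraph that contains $v$. We say that $C$ \emph{captures $v$ from} $G$ if $V(C)\cap V(G)=\{v\}$ and the cluster of $v$ in $M(C\cup G)$ is contained in $V(C)$. In that case $V(G)\setminus\{v\}$ is a union of clusters, because clusters are connected, and so it is clustered as in $M(G-v)$. Capturing can be checked on small parts.

\begin{lemma}\label{lem:trim}
Suppose $V(C)\cap V(G)=\{v\}$. If $C$ captures $v$ from every $v$-part of $G$ with at most $s$ nodes, then $C$ captures $v$ from $G$.
\end{lemma}
\begin{proof}
Let $Q$ be the cluster of $v$ in $M(C\cup G)$, and let $B=G[Q\cap V(G)]$. By (M1), $B$ is a $v$-part with at most $s$ nodes, and every other cluster lies in $C-v$ or in $G-v$. Hence $V(C\cup B)$ is a union of clusters. By (M2), $Q$ is a cluster of $M(C\cup B)$. Since $C$ captures $v$ from $B$, we have $Q\subseteq V(C)$.
\end{proof}

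A method may strongly favor every small cluster that contains two particular labels, even when they are not adjacent. We will record such pairs in a set $F$ of unordered pairs, and call the two labels of a pair \emph{partners}. A node is \emph{free} in $H$ if it has no partner in $V(H)$. Our construction will not keep all partners apart. It maintains the following weaker property, defined by induction on the number of nodes.

A connected network $H$ is \emph{$F$-safe at} its node $v$ if
\begin{itemize}
\item $v$ is free in $H$, and
\item every $v$-part $H'$ of $H$ with at least two nodes has an \emph{exit}: a neighbor $w$ of $v$ in $H'$ such that $w$ is free in $H'$ and the component of $w$ in $H'-v$ is $F$-safe at $w$.
\end{itemize}

\begin{lemma}\label{lem:safe}
\begin{itemize}
\item[(a)] A connected network that contains no two partners is $F$-safe at each of its nodes. If $H$ is $F$-safe at $v$ and $F'\subseteq F$, then every $v$-part of $H$ is $F'$-safe at $v$.
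\item[(b)] Suppose $G$ and $C$ are $F$-safe at $v$ and share only $v$, and no neighbor of $v$ in $C$ has a partner in $G$. Then $G\cup C$ is $F$-safe at $v$. If $C$ has at least two nodes, then $G\cup C$ is also $F$-safe at some neighbor of $v$ in $C$.
\end{itemize}
\end{lemma}

A \emph{restriction} is a triple $\R=(R,A,F)$, where $R$ is a set of \emph{retired} labels, $A$ is a set of \emph{banned} edges, and $F$ is a set of partner pairs. A network is \emph{allowed} by $\R$ if it has no node in $R$ and no edge in $A$. An \emph{$\R$-branch at $v$} is an allowed connected network with at most $s$ nodes that is $F$-safe at $v$. For $v\notin R$, the one-node network $\{v\}$ is such a branch.

The next lemma provides a random branch that is spread over many labels and that is likely to capture $v$ from any given branch, apart from branches that use a few exceptional labels.

\begin{lemma}\label{lem:lottery}
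For every $0<\varepsilon<1$ there is a constant $\kappa=\kappa(s,\varepsilon)\ge1$ with the following property. Let $K\ge1$, let $\R=(R,A,F)$ be a restriction in which every label outside $R$ has at most $K$ partners, and let $v\notin R$. Then there are a random $\R$-branch $C$ at $v$ and fixed sets $X,Y\subseteq V\setminus\{v\}$, with $|X|\le\kappa K$ and $|Y|\le\kappa$, such that:
\begin{itemize}
\item[(i)] For every $x\ne v$, we have $\Pr[x\in V(C)]\le\varepsilon$ and $\Pr[vx\in E(C)]\le\varepsilon/K$.
\item[(ii)] If $B$ is an $\R$-branch at $v$ that has no node in $Y$, and in which $v$ has no neighbor in $X$, then $C$ captures $v$ from $B$ with probability at least $1-\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $N=|V|$, and set
\[
\varepsilon=\frac{1}{4\,(2^{s^2}+s^2+4s)},\qquad \kappa=\kappa(s,\varepsilon),\qquad T=2L,\qquad K=2(2\kappa+s)T.
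\]
We take $\alpha=65\kappa(2\kappa+s)h^2$, so that $N\ge\alpha L^2$ implies $N>8\kappa h^2KT$.

\medskip\noindent\textbf{Step 1: a table of random branches.}
We define increasing restrictions $\R_t=(R_t,A_t,F_t)$ for $1\le t\le T+1$, starting from three empty sets. In round $t\le T$, apply Lemma \ref{lem:lottery} to $\R_t$ and each $v\notin R_t$, obtaining $C_{v,t}$, $X_{v,t}$, and $Y_{v,t}$. Define the \emph{load} of a label $x$ in this round by
\[
\lambda_t(x)=\sum_{v\notin R_t,\ v\ne x}\Pr[x\in V(C_{v,t})].
\]
Form $A_{t+1}$ by adding to $A_t$ all pairs $vx$ with $x\in X_{v,t}$. Form $F_{t+1}$ by adding to $F_t$ all pairs $vx$ with $x\in Y_{v,t}$. Let $R_{t+1}$ consist of the labels $x$ that have more than $K$ partners in $F_{t+1}$ or satisfy $\sum_{u\le t}\lambda_u(x)>K$. This ensures the hypothesis of Lemma \ref{lem:lottery} in the next round. The restrictions and loads are not random, since they depend only on the distributions of the branches and on the fixed sets $X_{v,t}$ and $Y_{v,t}$.

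An $\R_{t+1}$-branch at $v$ is also an $\R_t$-branch. It has no node in $Y_{v,t}$, since $v$ is free in it, and it has no edge from $v$ to $X_{v,t}$, since these edges are banned. Therefore
\begin{equation}\label{eq:capture}
\Pr[\,C_{v,t}\text{ captures $v$ from $B$}\,]\ge1-\varepsilon\quad\text{for every $\R_{t+1}$-branch $B$ at $v$.}
\end{equation}

\medskip\noindent\textbf{Step 2: the first piece.}
We have $|F_{T+1}|\le\kappa NT$, and the sum of all loads is at most $sNT$. Hence
\[
|R_{T+1}|\le(2\kappa+s)NT/K=N/2.
\]
Also $|A_{T+1}\cup F_{T+1}|\le2\kappa KTN$. A uniformly random set of $h$ labels outside $R_{T+1}$ contains any given pair with probability at most $(2h/N)^2$. So the expected number of pairs of $A_{T+1}\cup F_{T+1}$ that it contains is at most $8\kappa h^2KT/N<1$, and some such set contains none.

Applying (M3) to this set gives a connected network $P_0$ with between $2$ and $s$ nodes that $M$ returns as one cluster. It is allowed by $\R_{T+1}$ and is $F_{T+1}$-safe at every node. Fix an edge $z$ of $P_0$ and an endpoint $v_0$ of $z$. For any network $G$, let $\varphi(G)=1$ if both endpoints of $z$ are nodes of $G$ and lie in the same cluster of $M(G)$, and let $\varphi(G)=0$ otherwise.

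\medskip\noindent\textbf{Step 3: the invariant.}
For $0\le i\le L$ we construct connected \emph{pieces} $P_i$ with at most $s$ nodes, nodes $v_i\in V(P_i)$, and rounds $T=t_0>t_1>\dots>t_L\ge1$. Write $G_i=P_0\cup\dots\cup P_i$. For $i\ge1$, the piece $P_i$ will meet $G_{i-1}$ exactly in $v_{i-1}$, and $v_i$ will be a neighbor of $v_{i-1}$ in $P_i$. Consequently $v_j$ separates the rest of $G_j$ from all nodes added later, and the distance between $v_j$ and $v_i$ is $|i-j|$.

Let $W_i$ be the union of the last $s$ pieces of $G_i$, or of all of them if there are fewer. It is a $v_i$-part of $G_i$ with at most $s^2$ nodes, and it contains every $v_i$-part of $G_i$ with at most $s$ nodes. We maintain three conditions.
\begin{itemize}
\item[(I1)] $\varphi(G_i)\ne\varphi(G_i-v_i)$.
\item[(I2)] $G_i$ is allowed by $\R_{t_i+1}$, and $W_i$ is $F_{t_i+1}$-safe at $v_i$.
\item[(I3)] The random branch $C_{v_i,t_i}$ contains a node of $G_i-v_i$ with probability at most $1/2$.
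\end{itemize}
For $i=0$, (I1) and (I2) follow from Step 2. Condition (I3) follows from Lemma \ref{lem:lottery}(i), since $s\varepsilon\le1/4$. Now suppose the construction has reached some $i<L$.

\medskip\noindent\textbf{Step 4: choosing the next round.}
Let $t_{i+1}$ be the largest round $u$ with $1\le u<t_i$ such that
\begin{equation}\label{eq:load}
\sum_{x\in V(G_i)}\lambda_u(x)\le sK.
\end{equation}
Suppose there were no such round. Each of the $T-i-1\ge L$ rounds $u\notin\{t_0,\dots,t_i\}$ would then satisfy
\[
\sum_{x\in V(G_{j(u)})}\lambda_u(x)>sK,
\]
where $j(u)$ is the largest $j\le i$ with $u<t_j$. The left sides would add up to more than $sKL$. But a node $x$ that first appears in $G_j$ contributes only for rounds $u<t_j$, and $x\notin R_{t_j+1}$ by (I2), so it contributes at most $K$ in total. Since $G_i$ has at most $sL$ nodes, this is a contradiction. Hence $t_{i+1}$ exists.

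\medskip\noindent\textbf{Step 5: choosing the next piece.}
Write $G=G_i$, $v=v_i$, $t=t_i$, and $t'=t_{i+1}$. Call a label $w\notin V(G)\cup R_{t'}$ \emph{bad} if $C_{w,t'}$ meets $G$ with probability greater than $1/4$. By \eqref{eq:load}, these probabilities add up to at most $sK$, so there are at most $4sK$ bad labels. By (I2), the nodes of $W_i$ have at most $s^2K$ partners in $F_t$ altogether. Consider three events for the random branch $C_{v,t}$.
\begin{itemize}
\item It meets $G-v$. This has probability at most $1/2$, by (I3).
\item Some neighbor of $v$ in it is bad or has an $F_t$-partner in $W_i$. This has probability at most $(4s+s^2)\varepsilon$, by Lemma \ref{lem:lottery}(i).
\item It fails to capture $v$ from some $v$-part of $G$ with at most $s$ nodes. There are at most $2^{s^2}$ such parts, and each is an $\R_{t+1}$-branch by (I2) and Lemma \ref{lem:safe}(a). So this has probability at most $2^{s^2}\varepsilon$, by \eqref{eq:capture}.
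\end{itemize}
These bounds add up to $3/4$. Fix an outcome $C$ for which none of the events occurs. By Lemma \ref{lem:trim}, $C$ captures $v$ from $G$. Hence
\[
\varphi(G\cup C)=\varphi(G-v)\ne\varphi(G).
\]
(When $i=0$, the equality holds because both sides are $0$.)

Choose an inclusion-minimal set $S$ with $v\in S\subseteq V(C)$ and $\varphi(G\cup C[S])\ne\varphi(G)$, and put $P_{i+1}=C[S]$. This piece has at least two nodes. It is connected, since a component that does not contain $v$ could be removed without changing $\varphi$. So it is a $v$-part of $C$, and is $F_t$-safe at $v$. By Lemma \ref{lem:safe}(b), $W_i\cup P_{i+1}$ is $F_t$-safe at some neighbor $w$ of $v$ in $P_{i+1}$. Put $v_{i+1}=w$.

By the minimality of $S$, we have $\varphi(G_{i+1}-w)=\varphi(G)\ne\varphi(G_{i+1})$, which is (I1). The network $G_{i+1}$ is allowed by $\R_t$, and $W_{i+1}$ is a $w$-part of $W_i\cup P_{i+1}$. Since $t'+1\le t$, this gives (I2). Finally, $w$ lies outside $V(G)\cup R_{t'}$ and is not bad, so $C_{w,t'}$ meets $G$ with probability at most $1/4$. It meets $P_{i+1}-w$ with probability at most $s\varepsilon\le1/4$. This gives (I3) and completes the construction.

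\medskip\noindent\textbf{Step 6: deleting one edge.}
The network $G_L$ has at most $s(L+1)$ nodes. Each node lies in at most two pieces, so the maximum degree is at most $2s$. Delete the edges at $v_L$ one at a time. Once $v_L$ is isolated, the value of $\varphi$ is $\varphi(G_L-v_L)\ne\varphi(G_L)$. So at some point we have a network $H$ and an edge $e$ at $v_L$ with $\varphi(H)\ne\varphi(H-e)$. Components are clustered separately, so $e$ and $z$ lie in the same component, and we replace $H$ by that component. It contains $G_{L-1}$. Since $e$ lies in $P_L$ and $z$ lies in $P_0$, their distance is at least $L-1$. This proves (a).

For (b), let $0\le j\le L-s$, and let $Q$ be the cluster of $v_j$ in $M(H)$. By (M1), $v_L\notin Q$. Suppose $Q$ were also a cluster of $M(H-e)$. Since $v_j$ separates $G_j$ from the remaining nodes, $U=Q\cup V(G_j)$ would be a union of clusters in both clusterings. But $H[U]=(H-e)[U]$, so (M2) would give $\varphi(H)=\varphi(H-e)$, a contradiction. Thus none of the clusters containing $v_0,\dots,v_{L-s}$ survives. There are at least $(L-s+1)/s\ge L/(2s)$ of them.
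\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inter}]
Define $h$, $s$, and $\G$ as in Lemma \ref{lem:basic}, and let $V=[N]$. For $G\in\G$ with labels in $V$, let $G^+$ be obtained by adding the unused labels as isolated nodes. If $M$ has infinite reach on some $G^+$, we are done. Suppose it does not, and let $M'(G)$ be the clustering that $M(G^+)$ induces on $V(G)$. We check (M1)--(M3) for $M'$.

The proof of (M1) used only Connectivity. For (M2), let $U$ be a union of clusters. Deleting the edges with exactly one endpoint in $U$ changes nothing, by Inter-edge Consistency. Next delete the edges outside $U$, one at a time. Each is at infinite distance from the edges in $U$, so no edge in $U$ changes status. Connected clusters are exactly the components of the graph of internal edges. Hence the clustering of $U$ is unchanged, which is (M2).

For (M3) in the case of Richness, take a network on $[N]$ in which two given labels form the only non-singleton cluster. They are adjacent by Connectivity, and Inter-edge Consistency lets us delete all other edges. In the case of Pair-of-Cliques, $M'$ separates a pair of $k_0$-cliques on the given labels, and (M2) lets us restrict to one clique.

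The proof of Theorem \ref{thm:main} now applies to $M'$ with $L=\lfloor\sqrt{N/\alpha}\rfloor$. It gives $H\in\G$ such that $M$ has reach at least $L-1$ on $H^+$.
\end{proof}

\subsection*{Theory for Rounded CPM}
We now show that $\sqrt N$ is the correct order on forests. \emph{Rounded CPM} maximizes
\begin{equation}\label{eq:rounded}
\sum_c\left[e_c-\left\lfloor n_c^2/4\right\rfloor\right].
\end{equation}
Up to a term that depends only on the number of nodes, this is the CPM($1/2$) score plus $1/4$ for every cluster of odd size. The rounding creates many ties on forests, and we choose the tie-breaking order $\prec$ so that changes die out quickly.

For $j\ge0$, let $b_j=2^{\lceil j/2\rceil}$, and write
\[
x\bmod 2^j=q_j(x)\,b_j+r_j(x),\qquad 0\le q_j(x),\,r_j(x)<b_j.
\]
We \emph{list} all pairs and certain triples of labels, giving each a level and a color.
\begin{itemize}
\item A pair $\{x,y\}$ has level $j$ if $j$ is the highest binary position in which $x$ and $y$ differ, with positions numbered from $0$. Its color is $q_j(x)+q_j(y)$.
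\item A triple $\{x,y,y'\}$ with smallest element $x$ is listed at level $j$ if $\{x,y\}$ and $\{x,y'\}$ both have level $j$ and $q_j(y)=q_j(y')$. Its color is $r_j(y)+r_j(y')$. We call $x$ its \emph{center}. The pair $\{y,y'\}$ then has level less than $j$.
\end{itemize}
A \emph{class} consists of the listed sets with a given level, size, and color. In the order $\prec$, listed sets precede all other sets. They are sorted by increasing level, then with triples before pairs, and then by color. The remaining comparisons are fixed arbitrarily. Each class is an interval of $\prec$.

\begin{theorem}\label{thm:rounded}
Rounded CPM satisfies all seven axioms, and its reach on every forest with labels in $[N]$ is at most $80\sqrt N$.
\end{theorem}

The two assertions are Lemmas \ref{lem:axioms} and \ref{lem:upper}.

\begin{lemma}\label{lem:axioms}
Rounded CPM satisfies all seven axioms.
\end{lemma}
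\begin{proof}
For positive integers $a$ and $b$,
\[
\lfloor(a+b)^2/4\rfloor-\lfloor a^2/4\rfloor-\lfloor b^2/4\rfloor=\lceil ab/2\rceil.
\]
So merging clusters of sizes $a$ and $b$ that are joined by $d$ edges changes the score by $d-\lceil ab/2\rceil$.

In an optimal clustering, a cut that divides a cluster of size $k$ into sides of sizes $a$ and $b$ therefore has at least $\lceil ab/2\rceil\ge(k-1)/2$ edges. This gives Connectivity with $f(k)=k/5$.

Merging two clusters inside a clique increases the score by $\lfloor ab/2\rfloor$, which is positive unless $a=b=1$. Hence, if a clique with at least three nodes is a union of clusters in an optimal clustering, then it is one cluster. For a component that is a single edge, the tie is broken in favor of the pair. So a disjoint union of cliques is clustered into those cliques, which gives Richness.

Next consider a component formed by two $k$-cliques and a joining edge, with $k\ge3$. Suppose an optimal cluster has $a\ge1$ nodes in one clique and $b\ge1$ in the other. Then $\lceil ab/2\rceil\le1$, so $a,b\le2$, and splitting the cluster at the joining edge preserves the score. This produces an optimal clustering in which each clique is a union of at least two clusters, which is impossible. So no cluster meets both cliques, and each clique is a cluster. This gives Pair-of-Cliques.

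Let $\Gamma$ be the returned clustering. Adding an edge inside a cluster of $\Gamma$ raises its score by $1$ and raises no score by more. Deleting an edge between its clusters preserves its score and raises no score. In both cases $\Gamma$ stays optimal and no other clustering becomes newly optimal, so $\Gamma$ is still preferred. This gives the three consistency axioms.

Finally, let $U$ be a union of clusters of $\Gamma$. Suppose another clustering of $U$ had a higher score, or had the same score and were preferred. Substituting it into $\Gamma$ would give a clustering of the whole network with a higher score, or a preferred one with the same score. This gives Fixed Point.
\end{proof}

On forests, Rounded CPM turns out to be greedy. A \emph{greedy scan} visits the nonempty sets of nodes in an order $\prec$, and takes each \emph{candidate} that is disjoint from all sets already taken. We assume that candidates are connected, that singletons are candidates, and that being a candidate depends only on the subgraph that the set induces.

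Run such a scan on $H$ and on $H-e$. Call a set \emph{disputed} if exactly one run takes it. If a disputed set $S$ does not contain both endpoints of $e$, then it is a candidate in both runs, so the other run takes an earlier set that meets $S$. We call the earliest such set the \emph{predecessor} of $S$.

\begin{lemma}\label{lem:chain}
If an edge $z\ne e$ has different statuses in the two runs, then there are disputed sets $S_1\succ S_2\succ\dots\succ S_\ell$ such that $S_1$ contains $z$, $S_\ell$ contains $e$, and each $S_{i+1}$ is the predecessor of $S_i$.
\end{lemma}
\begin{proof}
Let $S_1$ be the cluster containing $z$ in the run where $z$ is internal. It is disputed. The predecessor of a disputed set $S$ meets $S$, so it is not taken in the run that takes $S$, and it too is disputed. Following predecessors must end, and it can end only at a set that contains $e$.
\end{proof}

\begin{lemma}\label{lem:upper}
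Rounded CPM has reach at most $80\sqrt N$ on every forest $H$ with labels in $[N]$.
\end{lemma}
\begin{proof}
In a forest, a cluster with $k$ nodes contributes at most $k-1-\lfloor k^2/4\rfloor\le0$ to \eqref{eq:rounded}. It contributes $0$ exactly when it is connected and $k\le3$. Call such sets candidates. The optimal clusterings are the partitions into candidates. Any family of disjoint candidates can be completed with singletons, so the preferred optimal clustering is the result of the greedy scan in the order $\prec$. Once all pairs have been scanned, no two uncovered nodes are adjacent. Thus every non-singleton cluster is a listed set.

Consider a chain from Lemma \ref{lem:chain}. The set $S_1$ is listed, and hence so are the others. Suppose a set $S$ in the chain and its predecessor $S'$ belong to the same class, of level $j$. We claim that they have the same center if they are triples, and the same larger node if they are pairs. Bit $j$ of a common node is $0$ exactly when that node is the smallest in the set, so it plays the same role in $S$ and in $S'$.

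\emph{Triples.} If a run takes a listed triple $\{x,y,y'\}$ with center $x$, then $y$ and $y'$ are not adjacent in that run. Otherwise the earlier candidate $\{y,y'\}$ would have been taken or blocked, and $y$ or $y'$ would already be covered. So $xy$ and $xy'$ are edges of $H$. Now suppose $S$ and $S'$ share a node $y$ that is not the center. In each triple, the other such node $y'$ agrees with $y$ in all positions from $j$ upward and has $q_j(y')=q_j(y)$, and the color determines $r_j(y')$. So $S$ and $S'$ share $y'$ as well. Their centers are then distinct, which gives a $4$-cycle in $H$. This is impossible, so they share the center.

\emph{Pairs.} Suppose $S=\{x,y\}$ and $S'=\{x,y'\}$ share their smaller node $x$. Their colors are equal, so $q_j(y)=q_j(y')$. Thus $\{x,y,y'\}$ is a listed triple that precedes $S'$. It is a candidate in the run that takes $S'$, because $S$ is a candidate in both runs. That run does not take the triple, so it takes a still earlier set that meets the triple. This set avoids $S'$, so it contains $y$. It therefore meets $S$ and precedes $S'$, contrary to the choice of the predecessor. This proves the claim.

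By the claim, three consecutive sets $S_i,S_{i+1},S_{i+2}$ from one class would have a node in common. But $S_i$ and $S_{i+2}$ are distinct clusters of the same run. Since classes are intervals of $\prec$, each class contributes at most two sets to the chain. The number of classes that contain subsets of $[N]$ is at most
\[
\sum_{0\le j\le\log_2N}4b_j\le\frac{4\sqrt2}{1-2^{-1/2}}\,\sqrt N<20\sqrt N.
\]
So $\ell\le40\sqrt N$. Consecutive sets meet, and each has diameter at most $2$ in $H$. Hence the distance between $z$ and $e$ is at most $80\sqrt N$.
\end{proof}

\subsection*{Theory for randomized methods}
A \emph{randomized method} is a probability distribution over clustering methods. The same sampled method is applied to $H$ and to every $H-e$, so the reach on $H$ is a random variable.

\begin{theorem}\label{thm:random}
\begin{itemize}
\item[(a)] Suppose a randomized method satisfies the hypotheses of Theorem \ref{thm:main} with probability $1$, with fixed $f$ and $h$. For all large $N$ there is a network on $[N]$ with maximum degree at most $2s$ on which the reach is $\Omega(\log N/\log\log N)$ with probability at least $1-1/N$. In the case of Richness, this network is a forest.
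\item[(b)] There is a randomized method that satisfies all seven axioms with probability $1$, with $f(k)=k/5$ and $k_0=3$, and has the following property. For every fixed $\Delta$ and every network with $N$ nodes and maximum degree at most $\Delta$, the reach is $O_\Delta(\log N/\log\log N)$ with probability at least $1-1/N$.
\end{itemize}
\end{theorem}
\begin{proof}
For (a), let $L=\lfloor\beta\log N/\log\log N\rfloor$ for a small constant $\beta>0$, and let $n=\lceil\alpha L^2\rceil$. Choose $\lfloor N/n\rfloor$ disjoint sets of $n$ labels. On each set, consider the networks in $\G_h$ with maximum degree at most $2s$ and at most $s^2(L+1)$ edges. There are at most $n^{2s^2(L+1)}$ of them, which is at most $\sqrt N$ if $\beta$ is small enough and $N$ is large. Choose one uniformly and independently on each set, and leave the remaining labels isolated.

Fix an outcome $M$ of the randomized method. By Theorem \ref{thm:main}, at least one of the choices on each set has reach at least $L-1$. Since $M$ clusters components separately, the whole network has reach less than $L-1$ with probability at most
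\[
(1-N^{-1/2})^{\lfloor N/n\rfloor}\le1/N
\]
for large $N$. Averaging over $M$ shows that some fixed network has the stated property.

For (b), give every finite set of labels an independent uniform rank in $[0,1]$. Order the sets by decreasing size and then by rank, and run the greedy scan with cliques as candidates.

All clusters are cliques, which gives Connectivity. Larger cliques come first, which gives Richness and Pair-of-Cliques with $k_0=3$. No edge can be added inside a cluster, and deleting edges between clusters removes only candidates that were not taken. This gives Standard Consistency. If $U$ is a union of clusters, then every rejected candidate inside $U$ is blocked by an earlier cluster inside $U$. So the scan on $U$ makes the same decisions, which gives Fixed Point.

If the maximum degree is at most $\Delta$, then a node lies in at most $2^\Delta$ cliques, and a clique meets at most $D=(\Delta+1)2^\Delta$ cliques. Suppose the reach exceeds $(\Delta+1)k$. Then Lemma \ref{lem:chain} gives a chain of more than $(\Delta+1)k$ cliques of the network, with monotone sizes. Some $k$ consecutive cliques in it have equal size, and hence decreasing ranks. There are at most $ND^k$ sequences of $k$ distinct cliques in which consecutive cliques meet, and each has decreasing ranks with probability $1/k!$. Finally, $ND^k/k!\le1/N$ for some $k=O_\Delta(\log N/\log\log N)$.
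\end{proof}

\section*{Discussion}

\subsection*{Relationship to other work}
The closest work is that of Willson and Warnow \cite{ww}, whose axioms we use. They exhibit long-range dependence for one method, Modularity, while our lower bounds apply to every method that satisfies their axioms. Van Laarhoven and Marchiori \cite{vlm} have an axiom named Locality, which CPM satisfies. It constrains how a quality function ranks clusterings that agree outside a region, and it does not limit how far the optimum can move.

The effect of deleting one edge has been studied as the \emph{sensitivity} of an algorithm. Yoshida and Zhou \cite{yz} give a deterministic maximal matching algorithm with sensitivity $\exp(O(\log^*N))$ on graphs of bounded degree. They also prove an $\Omega(\log^*N)$ lower bound for deterministic constant-factor approximations by a Ramsey argument, and point out that a derandomized greedy algorithm is highly sensitive. Recent lower bounds on sensitivity and locality \cite{fhy,yzh} concern algorithms that approximate a specified objective. We know of no earlier polynomial lower bound of this kind that follows from clustering axioms alone.

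One special case of our problem is classical. Suppose a method clusters forests by greedy matching in a fixed order of the pairs. On a path whose edges appear in that order, deleting the first edge changes every status. Such \emph{monotone paths} of length $\Omega(\sqrt N)$ always exist, by a theorem of Graham and Kleitman \cite{gk}, and Buci\'c et al.\ \cite{bucic} improved this to $N^{1-o(1)}$. Theorem \ref{thm:rounded} shows that the improvement does not extend to all methods on forests, even when clusters have at most three nodes.

Several ingredients of our proofs come from elsewhere. Step 1 is modeled on the height table of Milans \cite{milans,bucic}; the new difficulty is that a general method supplies no order on clusters, and may form clusters that straddle several pieces. The symmetry argument in Lemma \ref{lem:lottery} is that of the sampling lemma of G\"artner and Welzl \cite{gw}. Combining such an argument with the minimax theorem follows the construction of stable lotteries by Cheng et al.\ \cite{cjmw}. Classifying pairs by a differing bit goes back to Cole and Vishkin \cite{cv}. Lemma \ref{lem:chain} and the count of decreasing sequences in Theorem \ref{thm:random}(b) are standard for random greedy algorithms \cite{no}.

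\subsection*{Summary of theoretical results}
The seven axioms are compatible with each other, but not with Short Reach. The first three rows of Table \ref{tab:overview} show that each of our three hypotheses is needed. Constant reach is possible without Connectivity. It is also possible if both Richness and Pair-of-Cliques are dropped, or if both Fixed Point and consistency are dropped.

The lower bound is not an artifact of requiring an isolated edge to be a cluster, since Pair-of-Cliques, which concerns only large cliques, can replace Richness. On the other hand, these are worst-case results. The networks and their labels depend on the method, and our constant $\alpha$ is exponential in $s^2$. We make no claim about how often long cascades occur in empirical networks.

\subsection*{The Resolution Limit}
Fixed Point guarantees that discarding whole clusters does not disturb the others. One might expect a method with this property to be insensitive to distant parts of the network. However, Fixed Point also prescribes what happens when a node is pulled into a new cluster: the nodes left behind must be clustered as if it had never been present. Connectivity prevents the method from settling every such conflict by merging. Our proof repeats this conflict to build a cascade, so the axiom that was designed to remove one kind of global dependence helps to force another.

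\section*{Conclusion}
We asked whether the possibility result of Willson and Warnow survives a requirement of locality, and found that it does not. Among deterministic methods that satisfy their axioms, the best worst-case reach on forests with nodes $1,\dots,N$ is $\Theta(\sqrt N)$. On networks of bounded degree, randomization reduces the reach to order $\log N/\log\log N$, and no further once the degree bound is a sufficiently large constant.

Two questions remain open. The first is whether a deterministic method can satisfy the axioms and have reach $O(N^{1-\delta})$ on all networks, for some $\delta>0$. The proof of Lemma \ref{lem:upper} uses the absence of cycles, and our lower bound gives only $\Omega(\sqrt N)$. The second is to determine the best reach of a randomized method when degrees are unbounded.

\section*{Appendix}

\subsection*{Additional proofs for the lower bound}

\begin{proof}[Proof of Lemma \ref{lem:safe}]
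Both statements in (a) follow by induction on the number of nodes. For the first, any neighbor of $v$ in a $v$-part is an exit. For the second, a $v$-part of a $v$-part of $H$ is a $v$-part of $H$, and a free node stays free when nodes or partner pairs are removed.

For (b), the node $v$ is free in $G\cup C$. Let $H'$ be a $v$-part of $G\cup C$ with at least two nodes. If $H'$ lies in $G$, then it has an exit because $G$ is safe at $v$. Otherwise $H'\cap C$ is a $v$-part of $C$ with at least two nodes, and so it has an exit $w$. The node $w$ has no partner in $G$, so it is free in $H'$. Its component in $H'-v$ equals its component in $(H'\cap C)-v$. Thus $w$ is an exit of $H'$, and $G\cup C$ is safe at $v$.

Now suppose $C$ has at least two nodes, and let $w$ be an exit of $C$ itself. Then $w$ is free in $G\cup C$. Let $H'$ be a $w$-part of $G\cup C$ with at least two nodes. We must find an exit of $H'$ with respect to $w$.

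If $v\notin V(H')$, then $H'$ is a $w$-part of the component of $w$ in $C-v$. That component is safe at $w$, so $H'$ has an exit. If $v\in V(H')$, then $v$ is an exit. Indeed, $v$ is adjacent to $w$ and is free in $H'$, and its component in $H'-w$ is a $v$-part of $G\cup C$, which is safe at $v$ by (a). Hence $G\cup C$ is safe at $w$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lottery}]
In this proof, a branch means an $\R$-branch at $v$. There are finitely many, since $V$ is finite. Set
\[
\eta=\frac{\varepsilon}{4},\qquad m=\left\lceil\frac{s}{\eta}\right\rceil,\qquad \delta=\frac{\eta}{2sm(m+1)},\qquad\kappa=\frac{s^2}{\delta\eta}.
\]
A pair of sets $X',Y'\subseteq V\setminus\{v\}$ \emph{covers} a branch $B$ if $v$ has a neighbor in $B$ that belongs to $X'$, or $B$ has a node in $Y'$. A \emph{response} is a triple $(C,X',Y')$ in which $C$ is a branch, $|X'|\le sK/\delta$, and $|Y'|\le s/\delta$. It \emph{fails} against $B$ if $(X',Y')$ does not cover $B$ and $C$ does not capture $v$ from $B$. Let $\Sigma$ be the set of distributions on responses under which $C$ satisfies (i). The conditions in (i) are linear, so $\Sigma$ is a polytope.

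\medskip\noindent\textbf{Responding to a known distribution.}
Let $\mu$ be a distribution on branches. We construct a member of $\Sigma$ that fails against an independent sample from $\mu$ with probability at most $2\eta$. Let
\[
X'=\{x:\Pr_{B\sim\mu}[vx\in E(B)]>\delta/K\},\qquad Y'=\{x\ne v:\Pr_{B\sim\mu}[x\in V(B)]>\delta\}.
\]
Branches have at most $s$ nodes, so these sets obey the size bounds.

Draw $B_0,\dots,B_m$ independently from $\mu$. Let $B_i'=\{v\}$ if $B_i$ is covered, and $B_i'=B_i$ otherwise. For every $x\ne v$,
\begin{equation}\label{eq:spread}
\Pr[x\in V(B_i')]\le\delta,\qquad\Pr[vx\in E(B_i')]\le\delta/K.
\end{equation}
Call a list of branches \emph{compatible} if any two share only $v$, and no neighbor of $v$ in one has a partner in another. Fix $i\ne j$ and condition on $B_j'$. It has at most $s$ nodes, none retired, and so they have at most $sK$ partners in total. By \eqref{eq:spread}, the probability that $B_i'$ meets $B_j'-v$, or joins $v$ to one of these partners, is at most $2s\delta$. Thus $B_0',\dots,B_m'$ are compatible except with probability at most $2s\delta m(m+1)=\eta$.

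We define $C$ from $B_1',\dots,B_m'$ alone. If they are not compatible, let $C=\{v\}$. If they are, apply $M$ to their union, and let $C$ be the subgraph induced by the cluster of $v$. The union belongs to $\G$, is allowed, and is safe at $v$ by repeated use of Lemma \ref{lem:safe}(b). So $C$ is a branch, by (M1) and Lemma \ref{lem:safe}(a). Since $m\delta\le\varepsilon$, \eqref{eq:spread} shows that $C$ satisfies (i).

When all of $B_0',\dots,B_m'$ are compatible, let $J$ be their union and let $Q$ be the cluster of $v$ in $M(J)$. Let $E_i$ be the event that they are compatible and $Q$ meets $B_i'-v$. By symmetry, these $m+1$ events have the same probability. By (M1), fewer than $s$ of them occur together. Hence $\Pr[E_0]\le s/(m+1)\le\eta$.

Suppose the branches are compatible and $E_0$ does not occur. Then $V(B_0')\setminus\{v\}$ is a union of clusters of $M(J)$. Applying (M2) to its complement shows that $C=J[Q]$. Applying (M2) to $Q\cup V(B_0')$ then shows that $C$ captures $v$ from $B_0'$. So either $B_0$ is covered or $C$ captures $v$ from $B_0$. The response $(C,X',Y')$ therefore fails against $B_0$ with probability at most $2\eta$.

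\medskip\noindent\textbf{Responding to every branch.}
The probability of failure is bilinear in $\mu$ and in the distribution of the response. By von Neumann's minimax theorem, a single member of $\Sigma$ fails against each fixed branch with probability at most $2\eta$. Let $(C,X',Y')$ have this distribution, and define
\[
X=\{x:\Pr[x\in X']>\eta/s\},\qquad Y=\{x:\Pr[x\in Y']>\eta/s\}.
\]
Then $|X|\le(sK/\delta)(s/\eta)=\kappa K$ and $|Y|\le\kappa$. A branch $B$ as in (ii) is covered by $(X',Y')$ with probability at most $2s(\eta/s)=2\eta$. Hence $C$ fails to capture $v$ from $B$ with probability at most $4\eta=\varepsilon$.
\end{proof}

\subsection*{Additional theory for CPM and the toy methods}

\begin{lemma}
Fix $0<\gamma<1$ that is not of the form $2/(k(k+1))$ for an integer $k$. However ties are broken, CPM($\gamma$) has reach at least $N/2-O_\gamma(1)$ on some forest with node set $[N]$.
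\end{lemma}
\begin{proof}
Optimal clusters are connected. In a path, a connected cluster with $k$ nodes scores $1+\gamma/2-1/k-\gamma k/2$ per node. This is strictly concave in $k$, and its values at $k$ and $k+1$ agree only if $\gamma=2/(k(k+1))$. So it has a unique integer maximizer $k^*$, and $k^*\ge2$ because $\gamma<1$. A path whose number of nodes is a multiple of $k^*$ therefore has a unique optimal clustering, into consecutive blocks of size $k^*$.

Let $H$ consist of a longest possible path whose number of nodes is $1$ modulo $k^*$, together with isolated nodes. Deleting the first edge of the path gives a unique optimum, and so does deleting the last edge. The blocks in these two optima are offset by one node, so they disagree on the status of an edge within distance $k^*$ of the middle. One of them disagrees on that edge with the clustering returned for $H$.
\end{proof}

\begin{lemma}
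Components-are-Clusters and Nodes-are-Clusters have reach $0$ on every network. Isolated-Cliques has reach at most $3$ on every network. It satisfies Richness, Connectivity, and Pair-of-Cliques, and it fails Fixed Point and Inter-edge Consistency.
\end{lemma}
\begin{proof}
Every edge is internal for the first method, and no edge is internal for the second. For Isolated-Cliques, suppose deleting $e$ changes the status of $z$. In the network where $z$ is internal, its component has diameter at most $3$. This component contains an endpoint of $e$, since otherwise it would be a component of both networks. So the reach is at most $3$. Richness and Pair-of-Cliques hold by definition, and Connectivity holds because all clusters are cliques. The two failures then follow from Theorems \ref{thm:main} and \ref{thm:inter}.
\end{proof}

\end{document}
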